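# A Sharp Sparsity Threshold for the Doubly Robust Oracle Property in Regression-based Estimation of Treatment Regimes

Claude

*Autonomous unpublished manuscript*

Penalized dynamic weighted least squares is known to have the oracle and double robustness properties when the number $p$ of covariates is fixed. We determine when any estimator can have both properties in high dimensions. Suppose that the blip function has at most $s$ coefficients, and that either the treatment model or the treatment-free model is correct with at most $k$ coefficients. The analyst does not know which, and the other nuisance function need not be sparse in any sense. Under regularity and signal conditions, for $p\ge n^3$ and $s\log p=o(n)$, an estimator that selects the tailoring variables and is asymptotically normal in every direction exists if and only if $(k\log p)^3(s+k\log p)=o(n^2)$. Sufficiency is proved by construction, for every $p$, with estimated weights and without a heredity assumption. When both models are correct, the same construction needs only $k\log p=o(\sqrt n)$ and matches the oracle weighted least squares estimator. Double robustness can therefore carry an unavoidable cost once $s$ exceeds $\sqrt n$.

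## 1 Introduction

A dynamic treatment regime uses a patient's history to choose a treatment at each decision point (Murphy, 2003; Robins, 2004). Dynamic weighted ordinary least squares (dWOLS; Wallace and Moodie, 2015) estimates the blip function, which determines the best choice. It is consistent if either the treatment model or the treatment-free model is correct. Bian et al. (2021) added a penalty to select tailoring variables and proved correct sparsity, asymptotic normality and double robustness at a single decision point. Their theorems fix $p$, treat the weights as known, concern a local minimizer, and require the limiting coefficients to satisfy strong heredity.

Existing high-dimensional theory retains parts of this conclusion. Shi et al. (2016) obtained an oracle distribution for the blip coefficients. They require a correct treatment model, a sparse limit for the outcome fit, and $s,k=o(n^{1/3})$. Shi et al. (2018) gave doubly robust error bounds for penalized A-learning, and Cheng et al. (2026) proved a multi-stage oracle property under correct outcome models. The doubly robust intervals of Tan (2020) and Smucler et al. (2019) need the wrong fit to have a sparse limit. Dukes and Vansteelandt (2021) note that their intervals lose uniform double robustness when extended to effect modifiers.

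The closest work is Liu et al. (2024), which builds on Athey et al. (2018) and Wang and Shah (2024). It gives root-$n$ inference when one unspecified nuisance function has sparsity $k=o(\sqrt n/\log p)$ and the other is arbitrary. Its targets are scalars, such as an average effect or one regression coefficient. The oracle property asks for more, since a single vector estimator of growing dimension must be asymptotically normal in every direction (Fan and Peng, 2004).

In this article, we show that the doubly robust oracle property is attainable exactly when
$$(k\log p)^3\,(s+k\log p)=o(n^2).\tag{1}$$
For $s\le\sqrt n$, this is the scalar condition $k\log p=o(\sqrt n)$. For $k\log p\le n^{1/3}$, it allows every $s=o(n/\log p)$. With $s=n^a$, $k=n^b$, $a<1$ and polynomial $p$, the attainable region is $b<1/2$ and $a+3b<2$. To our knowledge, both the second boundary and its attainment are new. Section 2 gives the estimator and its properties, and Section 3 discusses limitations. All proofs are in the Supporting Information.

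## 2 Methodology

### 2.1 Introductory Concepts and Notation

We observe $n$ independent copies of $(X,A,Y)$. Here $X=(X_0,\dots,X_p)^\top$ with $X_0=1$, the treatment $A$ is binary, and
$$Y=f(X)+A\,X^\top\psi+\varepsilon,\qquad E(\varepsilon\mid X,A)=0.\tag{2}$$
Under the stable unit treatment value and ignorability assumptions, $f$ is the treatment-free function, $X^\top\psi$ is the blip, and the optimal rule is $I(X^\top\psi>0)$. Write
$$\pi=P(A=1\mid X),\qquad S=\{0\}\cup\{j:\psi_j\ne0\},\qquad \ell=\log(np),\qquad \kappa=k\ell.$$

We use $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{\rm sg}$ for the sub-Gaussian norm. For a matrix $B$, let $B_T$ be its columns in $T$, and put $\|B\|_{(h)}=\max_{|T|\le h}\|B_T\|$.

The constant $L\ge2$ is fixed, while $p,s,k\ge 1$ and $\rho>0$ may depend on $n$. We assume:

* **(C1)** For unit $u$, $\|u^\top X\|_{\rm sg}\le L$ and $E(u^\top X)^2\ge1/L$. Also $1/L\le\pi\le1-1/L$.
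* **(C2)** $\|f(X)\|_{\rm sg}\le L$. Given $(X,A)$, the error has sub-Gaussian norm at most $L$ and variance at least $1/L$.
* **(C3)** ${\rm Var}(X_S^\top BX)\le L\|B\|_F^2$ for every matrix $B$.
* **(C4)** $|S|\le s$, and $|\psi_j|\ge\rho$ for $j\in S\setminus\{0\}$.

For bounded $s$, (C3) follows from (C1) after enlarging $L$. For any $s$, it holds for correlated Gaussian covariates with bounded spectrum, and more generally for covariates satisfying (C1) and a Poincaré inequality.

Among the laws satisfying these conditions, define two classes:

* $\mathcal P_1$ (correct treatment model): $\pi={\rm expit}(X^\top\theta_1)$ with $\|\theta_1\|_0\le k$.
* $\mathcal P_2$ (correct treatment-free model): $f=X^\top\theta_2$ with $\|\theta_2\|_0\le k$.

There is no lower bound on the nonzero entries of $\theta_1$ or $\theta_2$.

An estimator $\widehat\psi$ has the *oracle property* over a class if there are a matrix statistic $\widehat V$ and a constant $C$ such that the following hold along every sequence of laws in the class and every sequence of unit vectors $c$ supported on $S$.

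* **(O1)** With probability tending to one, ${\rm sign}(\widehat\psi_j)={\rm sign}(\psi_j)$ for all $j\ge1$.
* **(O2)** $P(0<c^\top\widehat Vc\le C)\to1$ and $\sqrt n\,c^\top(\widehat\psi-\psi)/(c^\top\widehat Vc)^{1/2}\to_d N(0,1)$.

The *doubly robust oracle property* is the oracle property over $\mathcal P_1\cup\mathcal P_2$.

### 2.2 The dWOLS Score and Its Bias

Let $Z=X_S$. With weights $|A-\widehat\pi|$, the dWOLS normal equations for $Z$ and $AZ$ combine into the score
$$Z(A-\widehat\pi)(Y-X^\top\widehat\theta_2-AX^\top\psi).$$
Given the nuisance fits, its mean is $E(Zgr)$, where
$$g=\pi-\widehat\pi,\qquad r=f-X^\top\widehat\theta_2 .$$
If only one model is correct, this bias is of first order in that model's error $\Delta_a=\theta_a-\widehat\theta_a$. Under $\mathcal P_2$, for example, it equals $E(gZX^\top)\Delta_2$.

Estimating $k$ columns of $E(gZX^\top)$ incurs an error of order $\{(s+\kappa)/n\}^{1/2}$. Detecting that they are nonzero requires only a size of order $\{\kappa(s+\kappa)\}^{1/4}/\sqrt n$. We therefore correct the detected columns, using a fresh unbiased estimate, and leave the others alone. Multiplying the detection level by $\|\Delta_a\|\approx(\kappa/n)^{1/2}$ suggests (1).

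Several ingredients come from earlier work. Weights calibrated against an auxiliary sample are due to Wang and Shah (2024). The use of two corrections, each vanishing when it is not needed, is from Liu et al. (2024). Scan tests for sparse matrices appear in Butucea and Ingster (2013), and Step 3 below adapts the stochastic inversion of Agarwal et al. (2017).

### 2.3 Algorithm Details

Set aside seven blocks of size $m$, with empirical means $\mathbb P_1,\dots,\mathbb P_7$. The other $N=n-7m$ observations form the main sample, with mean $\mathbb P_N$. Choose a scan size $h\in\{1,\dots,k\}$ and put
$$d=\{h\ell(s+h\ell)\}^{1/2},\qquad \eta^2=\kappa/m,\qquad \zeta^2=kd/(hm),\qquad\lambda=C_0(\ell/m)^{1/2}.$$
The constants $C_0,\dots,C_4$ are sufficiently large and $\alpha>0$ is sufficiently small, all depending only on $L$. Any undefined quantity is set to zero.

**Step 1 (nuisance models).** On block 1, fit the logistic LASSO of $A$ on $X$ and the LASSO with loss $\frac12(1-A)(Y-X^\top\theta)^2$, both with penalty $\lambda$. Keep the $k$ largest entries of each in absolute value. Project the second onto the ball of radius $L^2$, and call the results $\widehat\theta_1,\widehat\theta_2$. Let $\widehat\pi$ be ${\rm expit}(X^\top\widehat\theta_1)$ clipped to $[1/(2L),1-1/(2L)]$. Define
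$$e_1=A-\widehat\pi,\qquad w_1=\widehat\pi(1-\widehat\pi),\qquad q_1=\widehat\pi e_2,$$
$$e_2=(1-A)(Y-X^\top\widehat\theta_2),\qquad w_2=1-A,\qquad q_2=e_1 .$$

**Step 2 (selection).** Let $\check\psi$ minimize over $v$ the convex function
$$\mathbb P_2\big[\tfrac12(1-\widehat\pi)A(X^\top v)^2-e_1(Y-X^\top\widehat\theta_2)X^\top v\big]+\lambda\|v\|_1 .$$
Put $\widehat S=\{0\}\cup\{j:|\check\psi_j|>\rho/2\}$, $\widetilde\psi=\check\psi_{\widehat S}$ and, from now on, $Z=X_{\widehat S}$.

**Step 3 (inverse Jacobian).** Take $J=\lceil C_1\log n\rceil$ disjoint batches from block 3, of sizes
$$m_j=\left\lfloor \frac m{2J}+\frac m{4(J-j+1)^2}\right\rfloor .$$
Let $\widehat G_j$ be the mean of $(1-\widehat\pi)AZZ^\top$ over batch $j$. Starting from $\Omega_0=0$, compute $\Omega_j=\Omega_{j-1}+\alpha(I-\Omega_{j-1}\widehat G_j)$, and set $\widehat\Omega=\Omega_J$.

Steps 4 and 5 are run for $a=1$ and for $a=2$. We suppress the index $a$.

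**Step 4 (scan).** Put $t=\mathbb P_4q/\mathbb P_4w$ and $\bar q=q-tw$. For $b=5,6,7$, let $M^{(b)}=\mathbb P_b[\bar qZX^\top]$, and define
$$\Gamma(T)=\big\|(M^{(5)}_T)^\top M^{(6)}_T\big\|.$$
Greedily choose a maximal family $\mathcal T$ of disjoint sets with $|T|\le h$ and $\Gamma(T)>\tau:=C_2d/m$. Let $K$ be their union. Let $\widetilde M$ be $M^{(7)}$ with the columns outside $K$ set to zero.

**Step 5 (correction weights).** If $t^2+\sum_{T\in\mathcal T}\Gamma(T)\le C_3\zeta^2$, set $\nu_i=0$ throughout the main sample. Otherwise set $\nu_i=tZ_i+\mu_i$, where the vectors $\mu_i$ minimize
$$\mathcal Q(\mu)=\sqrt{m/d}\;\big\|\mathbb P_N[\mu wX^\top]-\widetilde M\big\|_{(h)}+\frac{\max_i\|\mu_i\|}{\sqrt{d\log n}}\quad\text{subject to}\quad\|\mathbb P_N\mu\mu^\top\|\le C_4 .$$
Ties are broken by the smallest $\sum_i\|\mu_i\|^2$.

**Step 6 (estimation).** Put
$$\phi=\widehat\Omega\big\{Ze_1(Y-X^\top\widehat\theta_2-AZ^\top\widetilde\psi)-\nu_1e_1-\nu_2e_2\big\}.$$
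Set $\widehat\psi_{\widehat S}=\widetilde\psi+\mathbb P_N\phi$ and $\widehat V=\mathbb P_N\phi\phi^\top$, both extended by zeros outside $\widehat S$.

### 2.4 Asymptotic Properties of the Corrected Estimator

Limits are taken along arbitrary sequences of laws and of unit vectors $c$ supported on $S$, so the statements are uniform in both.

**Theorem 1.** *Correct Sparsity: Suppose that*
$$\kappa\le n^{3/4},\qquad n^{4/5}\le m\le n/14,\qquad (s+k)\ell=o\{m\min(1,\rho^2)\}.\tag{3}$$
*Over $\mathcal P_1\cup\mathcal P_2$, we have $P(\widehat S=S)\to1$ and*
$$c^\top(\widehat\psi-\psi)=O_p(n^{-1/2}+R_n),\qquad\|\widehat\psi-\psi\|=O_p\{\sqrt s\,(n^{-1/2}+R_n)\},$$
*where*
$$R_n=\frac{\{k^4\ell^3(\ell+s/h)\}^{1/4}+\{(s+k)\ell\}^{1/2}}m .$$

For $h=k$ and $m=\lfloor n/14\rfloor$, the error in each direction is thus $O_p\{n^{-1/2}+b_n(\kappa)\}$, where
$$b_n(\kappa)=\kappa^{3/4}(s+\kappa)^{1/4}/n .$$

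The next results use the signal and dimension condition
$$(s+k)\ell=o\{n\min(1,\rho^2)\}.\tag{4}$$

**Theorem 2.** *Asymptotic Normality: Suppose that (4) holds and $k^4\ell^3(\ell+s/h)=o(n^2)$. Take $m=\lceil nx_n^{1/8}\rceil$, where*
$$x_n=\max\left\{\frac{k^4\ell^3(\ell+s/h)}{n^2},\ \frac{(s+k)\ell}{n\min(1,\rho^2)},\ \frac1n\right\}.$$
*Then $\widehat\psi$, with $\widehat V$, has the doubly robust oracle property. For $h=k$, the sparsity requirement is $\kappa^3(s+\kappa)=o(n^2)$.*

**Remark.** For $h=1$, each step is a convex program, a matrix recursion or a pass over the columns. The requirement is then $k^4\ell^3(\ell+s)=o(n^2)$, which is equivalent to that for $h=k$ if $s=O(\ell)$ or $k=O(1)$. The signal strength $\rho$ is used only for selection. If $S$ is instead a prespecified set of at most $s$ variables containing the intercept and the support of $\psi$, take $\widehat S=S$. Then (O2) holds without a signal condition.

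**Theorem 3.** *Necessity: There are absolute constants $L_0,\gamma_0>0$ with the following property. Suppose that $L\ge L_0$, $p\ge n^3$, $s\ge2$ and $s\log n=o(n)$. For every $\rho$ and every estimator $\widehat\psi$, even one that knows $S$, there are laws $P_n\in\mathcal P_2$ and unit vectors $c$ supported on $S$ such that*
$$P_n\big\{c^\top(\widehat\psi-\psi)\le-\gamma_0\,b_n(\kappa\wedge n^{3/4})\big\}\ge\tfrac12-o(1).$$

Hence the term $b_n(\kappa)$ in the rate of Theorem 1 cannot be improved. For bounded $s$, it has the order $\kappa/n$ found by Cai and Guo (2017) for one regression coefficient. For $s\gg\kappa$, it is larger by the factor $(s/\kappa)^{1/4}$.

**Corollary 1.** *Double Robustness: Suppose that $L\ge L_0$, $p\ge n^3$, $s\ge2$ and (4) holds. An estimator with the doubly robust oracle property exists if and only if (1) holds.*

**Corollary 2.** *Two Correct Models: Suppose that (4) holds and $\kappa=o(\sqrt n)$. Choose $m$ as in Theorem 2, with the first entry of $x_n$ replaced by $\kappa^4/n^2$. For any $h$, the estimator has the oracle property over $\mathcal P_1\cap\mathcal P_2$, and*
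$$\sqrt n\,c^\top(\widehat\psi-\psi)=\frac1{\sqrt n}\sum_{i=1}^n c_S^\top G_*^{-1}X_{S,i}(A_i-\pi_i)\varepsilon_i+o_p(1),\qquad G_*=E\{\pi(1-\pi)X_SX_S^\top\}.$$

**Remark.** The summand is the influence function of dWOLS with the true weights, the true support and a correct treatment-free model. As an example, take $p=n^3$, $s\asymp n^{0.9}$, $k\asymp n^{0.4}$ and fixed $\rho$. The oracle property is then attainable when both models are correct, and it is unattainable by any method when only one is assumed correct.

## 3 Discussion

We have extended the oracle and double robustness theorems for penalized dWOLS to the full range of sparsities in which such theorems can hold, under the stated conditions. The extension uses a corrected estimator. We make no new claim about the minimizer of the original penalized criterion.

The theory covers one decision point, which may be the last stage of a longer regime. Earlier stages with estimated pseudo-outcomes are not treated. The tuning uses known bounds $L,s,k,\rho$, and we report no numerical study. The signal condition (4) is not claimed to be optimal, although Theorem 3 shows that strengthening it cannot move the threshold.

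Three questions remain open. The scan with $h=k$ takes exponential time, and we do not know whether all of (1) is attainable in polynomial time. We also do not know whether (C3) can be dropped for growing $s$. Finally, Theorem 3 concerns one estimator serving all directions, as the oracle property requires, and does not cover estimators rebuilt for each contrast.

## Supporting Information

The symbols $\lesssim$ and $\gtrsim$ hide constants depending only on $L$, and "whp" means with probability tending to one. In Appendices A and B, $E$ integrates over a new observation with the fitted quantities held fixed. Each block is analyzed conditionally on the earlier blocks, on events already shown to hold whp.

In these two appendices we assume (3), which gives
$$(s+\kappa)\log n=o(m),\qquad h\ell\le d\le s+\kappa,\qquad m^{-1/2}\le\eta\le\zeta .$$
Whatever the nuisance fits are, $r,e_a,q_a$ have sub-Gaussian norms $\lesssim1$, and $E(w_a\mid X)\gtrsim1$. Moreover,
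$$E(q_1\mid X)=\widehat\pi(1-\pi)r,\qquad E(q_2\mid X)=g.\tag{5}$$

### Appendix A: Auxiliary Results

We use Theorem 9 of Koltchinskii and Lounici (2017) in the following form. Suppose that $\|u^\top V\|_{\rm sg}\lesssim\|u^\top V\|_{L^2}$ for all $u$, and let $\Sigma=EVV^\top$. For a sample of size $m'$ and $x\ge1$, with probability at least $1-e^{-x}$,
$$\|\mathbb P VV^\top-\Sigma\|\lesssim\left\{\frac{\|\Sigma\|({\rm tr}\,\Sigma+x\|\Sigma\|)}{m'}\right\}^{1/2}+\frac{{\rm tr}\,\Sigma+x\|\Sigma\|}{m'}.\tag{6}$$
Centering is unnecessary, because $V$ can be multiplied by an independent random sign.

**Lemma 1.** *Let $\|R\|_{\rm sg}\lesssim1$. Let $U,V$ have dimension at most $D$, with unit projections of sub-Gaussian norm $\lesssim1$. On a block of size $m$, the event $\mathcal E=\{\max_i|R_i|\le C\sqrt{\log n}\}$ has probability at least $1-1/n$. If $(D+x)\log n\lesssim m$, then*
$$P\Big(\mathcal E,\ \|(\mathbb P-E)RUV^\top\|>C\sqrt{(D+x)/m}\Big)\le2e^{-x}.$$

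*Proof.* Truncate $R$ at $B=C\sqrt{\log n}$ to get $\bar R$. This changes the mean matrix by $O(1/n)$ in norm. For unit $u,v$, put $\xi=(u^\top U)(v^\top V)$. For $j\ge2$,
$$E|\bar R\xi|^j\le B^{j-2}(ER^4)^{1/2}(E\xi^{2j})^{1/2}\lesssim j!\,(CB)^{j-2}.$$
By Bernstein's inequality, $|(\mathbb P-E)\bar R\xi|\lesssim\sqrt{y/m}+By/m$ with probability at least $1-2e^{-y}$. Take $y=x+5D$ and a union bound over two $1/4$-nets, each of size at most $9^D$. The second term is $\lesssim\sqrt{y/m}$ by hypothesis. ∎

**Lemma 2.** *Under $\mathcal P_a$, whp, $\Delta_a$ is $2k$-sparse, $\|\Delta_a\|\lesssim\eta$, $\|\check\psi-\psi\|\lesssim\{(s+k)\ell/m\}^{1/2}$ and $\widehat S=S$. Under $\mathcal P_1$, also*
$$|g|\le|X^\top\Delta_1|,\qquad|g-w_1X^\top\Delta_1|+|g-\widehat\pi(1-\pi)X^\top\Delta_1|\lesssim(X^\top\Delta_1)^2.\tag{7}$$

*Proof.* Put $x=X^\top\Delta_1$. Clipping fixes $\pi$, so $|g|\le|x|/4$. For $|x|\le2/L$ there is no clipping, and Taylor's theorem gives $|g-\pi(1-\pi)x|\lesssim x^2$. For larger $|x|$ this bound follows from $|g|\le|x|/4$. Both $w_1$ and $\widehat\pi(1-\pi)$ are within $|g|$ of $\pi(1-\pi)$, which proves (7).

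For the rates we use restricted strong convexity, as in Negahban et al. (2012). Consider a convex loss and a $j$-sparse target, with $j\ell=o(m)$. Suppose that:

* the gradient at the target is $-\mathbb P[Xe]$, where $\|e\|_{\rm sg}\lesssim1$ and $\|EXe\|\lesssim\lambda\sqrt j$;
* the remainder after linearization at increment $u$ is $\gtrsim\mathbb P[w\{(X^\top u)^2\wedge|X^\top u|\}]$, where $0\le w\le1$ and $E(w\mid X)\gtrsim1$.

Bernstein's inequality gives $\|(\mathbb P-E)Xe\|_\infty\le\lambda/2$ whp. For $\|u\|=\varrho\le1$ and $v=u/\varrho$, the penalized objective therefore increases by at least
$$C^{-1}\varrho^2\,\mathbb P[w\{(X^\top v)^2\wedge1\}]+\tfrac12\lambda\|u\|_1-C\lambda\sqrt j\,\varrho .$$
This is positive if $\|v\|_1>2C\sqrt j$.

For the remaining unit vectors $v$, the Paley–Zygmund inequality gives $E[w\{(X^\top v)^2\wedge1\}]\gtrsim1$. By symmetrization and contraction, the expected supremum of the empirical deviation over these $v$ is $\lesssim\sqrt{j\ell/m}\to0$. So whp the increase is positive on the whole sphere of radius $\varrho=C'\lambda\sqrt j$, for large $C'$. By convexity, a minimizer exists and all minimizers lie inside this sphere.

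Under $\mathcal P_1$, apply this to the logistic loss with $j=k$, $e=A-\pi$ and $w=1$. The remainder bound holds because, by overlap, the logistic curvature at distance $x$ from the true index is $\gtrsim e^{-|x|}$. Under $\mathcal P_2$, apply it to least squares with $j=k$, $e=(1-A)\varepsilon$ and $w=1-A$. Keeping the $k$ largest entries at most doubles the error. The projection does not increase it, since $\|\theta_2\|\le L^2$.

In Step 2, take $j=s+k$, $e=e_1(r+\varepsilon)$ and $w=(1-\widehat\pi)A$. Under either model,
$$\|EXe\|=\|EXgr\|\lesssim\|g\|_{L^4}\|r\|_{L^4}\lesssim\eta .$$
The resulting error is $o(\rho)$ by (3), so $\widehat S=S$ whp. ∎

From now on we work on the event of Lemma 2 and regard $c$ as a vector indexed by $S$. The matrix $G=E[(1-\widehat\pi)AZZ^\top]$ has eigenvalues in an interval $[g_0,g_1]\subset(0,\infty)$ depending only on $L$.

**Lemma 3.** *We have $\|\widehat\Omega-G^{-1}\|=o_p(1)$. For unit vectors $x,y$ determined by blocks 1 and 2, $x^\top(\widehat\Omega-G^{-1})y=O_p(m^{-1/2})$.*

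*Proof.* Take $\alpha\le1/(2g_1)$ and put $\varrho=1-\alpha g_0$. Take $C_1$ large enough that $\varrho^J\le1/n$. The recursion gives
$$\widehat\Omega-G^{-1}=-G^{-1}(I-\alpha G)^J-\alpha\sum_{j=1}^J\Omega_{j-1}(\widehat G_j-G)(I-\alpha G)^{J-j}.\tag{8}$$
By (6) and a union bound, whp,
$$\max_j\|\widehat G_j-G\|\lesssim\{(s+\log n)J/m\}^{1/2}\to0 .$$
Then $\|\Omega_j\|\le(1-\alpha g_0/2)\|\Omega_{j-1}\|+\alpha$, so $\max_j\|\Omega_j\|\le2/g_0$. The first claim follows from (8).

For the second, insert the indicator of $\|\Omega_{j-1}\|\le2/g_0$ into the $j$th summand. This changes nothing whp. After multiplication by $x^\top$ and $y$, the summands are martingale differences with total variance
$$\lesssim\sum_j\frac{\varrho^{2(J-j)}}{m_j}\lesssim\frac1m\sum_j\varrho^{2(J-j)}(J-j+1)^2\lesssim\frac1m .\qquad∎$$

**Lemma 4.** *Fix $a\in\{1,2\}$ and suppress it from the notation.*

*(a) If the other model, $\mathcal P_{3-a}$, holds, then whp every $\nu_i$ is zero.*

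*(b) Whp, $\|\mathbb P_N\nu\nu^\top\|\lesssim1$ and $\max_i\|\nu_i\|\lesssim\{(s+\kappa)\log n\}^{1/2}$.*

*(c) Let $u$ and $\Delta$ be determined by blocks 1–3, with $\|u\|\lesssim1$ and $\Delta$ being $2k$-sparse. Then*
$$u^\top\big\{\mathbb P_N[\nu wX^\top]-E[qZX^\top]\big\}\Delta=O_p(\zeta\|\Delta\|).$$

*Proof. Centering.* By Hoeffding's inequality, whp $|t-Eq/Ew|\lesssim\sqrt{\ell/m}$. Hence $|t|\lesssim1$ and $|E\bar q|\lesssim\sqrt{\ell/m}$. Write
$$M=E[\bar qZX^\top]=M^\circ+(E\bar q)E[ZX^\top],\qquad M^\circ={\rm Cov}(\bar q,ZX^\top).$$
For every matrix $B$, we have $\langle B,M^\circ\rangle={\rm Cov}\{E(\bar q\mid X),Z^\top BX\}$. Thus (C3) yields
$$\|M^\circ\|_F\lesssim\sigma:=\|E(\bar q\mid X)\|_{L^2}\lesssim1.\tag{9}$$
The remainder $M-M^\circ$ has rank at most $s$ and norm $\lesssim\sqrt{\ell/m}$. In particular, $\|M\|_F\lesssim1$.

*Accuracy of the scan.* Put $D^{(b)}=M^{(b)}-M$. There are at most $e^{2h\ell}$ sets with $|T|\le h$. Lemma 1 with $x=3h\ell$ shows that whp, for all of them,
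$$\|D_T^{(5)}\|\lesssim\sqrt{(s+h\ell)/m}.$$
For a fixed nonzero matrix $B$ with at most $h$ columns, apply Lemma 1 with $U=B^\top Z/\|B\|$ and $V=X_T$. It gives $\|B^\top D^{(b)}_T\|\lesssim\|B\|\sqrt{h\ell/m}$.

Use this bound with $B=M_T$ on blocks 5 and 6. Use it also with $B=D_T^{(5)}$ on block 6, conditionally on block 5. Expanding the product in $\Gamma(T)$, we find that whp, for all $|T|\le h$,
$$\big|\Gamma(T)-\|M_T\|^2\big|\le C\|M_T\|\sqrt{h\ell/m}+Cd/m\le\tfrac12\|M_T\|^2+C'd/m .$$
Choose $C_2\ge2C'$, large enough also that $\|M-M^\circ\|^2\le\tau/12$. For $T\in\mathcal T$, we then have
$$\Gamma(T)/3\le\|M_T\|^2\le3\Gamma(T),\qquad\|M_T\|\le2\|M_T^\circ\|_F .$$
The sets in $\mathcal T$ are disjoint, and the family is maximal. Therefore
$$\sum_{T\in\mathcal T}\Gamma(T)\le12\|M^\circ\|_F^2\lesssim\sigma^2,\qquad|K|\lesssim\frac{hm}d\le\frac m\ell,\qquad\|M_{K^c}\|_{(h)}^2\le3\tau.\tag{10}$$

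*Proof of (a).* Under the other model, (5) and Lemma 2 give $\|E(q\mid X)\|_{L^2}\lesssim\eta$. Hence $|t|\lesssim\eta$ and $\sigma\lesssim\eta$. By (10),
$$t^2+\sum_{T\in\mathcal T}\Gamma(T)\lesssim\eta^2\le\zeta^2 .$$
For large $C_3$, Step 5 returns zero.

*Proof of (b).* The set $K$ is independent of block 7, and $(s+|K|+\log n)\log n\lesssim m$. Lemma 1 therefore gives $\|\widetilde M\|\lesssim1$ whp. Given blocks 1–6, the mean of $\|\widetilde M\|_F^2$ is
$$\lesssim\|M\|_F^2+s|K|/m\lesssim1+sh/d\lesssim d/\ell,$$
where we used $d\ge\ell$ and $d^2\ge sh\ell$. By Markov's inequality, $\|\widetilde M\|_F^2\le d$ whp.

Let $H=E[wXX^\top]$, whose eigenvalues are bounded above and below. Put $B=\widetilde MH^{-1}$ and consider the candidate $\mu_i^*=BX_i$. It satisfies $E[\mu^*wX^\top]=\widetilde M$, with $\|B\|\lesssim1$ and $\|B\|_F^2\lesssim d$.

For each $|T|\le h$, apply (6) with $x=3h\ell$ to the stacked vector $\sqrt w\,(BX,X_T)$. The norm equivalence required there follows from (C1) and $E(w\mid X)\gtrsim1$. The second moment matrix has norm $\lesssim1$ and trace $\lesssim d$. Taking its off-diagonal block and a union bound shows that whp
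$$\|\mathbb P_N[\mu^*wX^\top]-\widetilde M\|_{(h)}\lesssim\sqrt{d/N}.$$
Applying (6) to $BX$ gives $\|\mathbb P_N\mu^*\mu^{*\top}\|\lesssim1$ whp. The variable $\|BX\|^2$ is a sum of squared projections, so its sub-exponential norm is $\lesssim\|B\|_F^2$. Thus $\max_i\|\mu_i^*\|\lesssim\sqrt{d\log n}$ whp.

For large $C_4$, it follows that whp $\mu^*$ is feasible and
$$\mathcal Q(\mu)\le\mathcal Q(\mu^*)\lesssim1.\tag{11}$$
Also $\|\mathbb P_NZZ^\top\|\lesssim1$ and $\max_i\|Z_i\|\lesssim\sqrt{s\log n}$ whp. This proves (b).

*Proof of (c).* Splitting the support of $\Delta$ into sets of size at most $h$ gives, for any matrix $B$,
$$\|B\Delta\|\le\sqrt{3k/h}\,\|B\|_{(h)}\|\Delta\|.\tag{12}$$
By (10), $\|M_{K^c}\Delta_{K^c}\|\lesssim\zeta\|\Delta\|$. Recall that $E[qZX^\top]=tE[wZX^\top]+M$.

If Step 5 sets $\nu=0$, then $|t|\lesssim\zeta$ and
$$\|M_K\|^2\le\sum_{T\in\mathcal T}\|M_T\|^2\le3\sum_{T\in\mathcal T}\Gamma(T)\lesssim\zeta^2 ,$$
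which gives the claim. Otherwise, the quantity in (c) equals
$$t\,u^\top(\mathbb P_N-E)[wZX^\top]\Delta+u^\top D^{(7)}_K\Delta_K+u^\top\{\mathbb P_N[\mu wX^\top]-\widetilde M\}\Delta-u^\top M_{K^c}\Delta_{K^c}.$$
Given blocks 1–6, the first two terms have mean zero and variance $\lesssim\|\Delta\|^2/m$. The third is $\lesssim\zeta\|\Delta\|$ by (11) and (12), and the fourth was bounded above. ∎

### Appendix B: Proofs of Theorems 1 and 2 and Corollary 2

*Expansion.* Suppose that $\mathcal P_a$ holds. Put $u=\widehat\Omega^\top c$, $\omega=u^\top Z$ and $\delta=\psi_S-\widetilde\psi$. By Lemma 3, whp $1\lesssim\|u\|\lesssim1$. By Lemma 4(a), $\nu_{3-a}=0$ whp. Hence
$$c^\top(\widehat\psi-\psi)=\big\{\mathbb P_N[\omega e_1AZ^\top]\delta-c^\top\delta\big\}+\mathbb P_N[\omega e_1(r+\varepsilon)]-\mathbb P_N[u^\top\nu_ae_a].$$
Since $e_1A=(1-\widehat\pi)A$, Chebyshev's inequality and Lemma 3 show that the term in braces is
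$$u^\top(\mathbb P_N-E)[(1-\widehat\pi)AZZ^\top]\delta+c^\top(\widehat\Omega-G^{-1})G\delta=O_p(\|\delta\|/\sqrt m).$$

Under $\mathcal P_2$, we have $r=X^\top\Delta_2$. Therefore
$$\mathbb P_N[\omega e_1r]=u^\top E[q_2ZX^\top]\Delta_2+O_p(\eta/\sqrt n),$$
$$\mathbb P_N[u^\top\nu_2e_2]=u^\top\mathbb P_N[\nu_2w_2X^\top]\Delta_2+\mathbb P_N[(1-A)u^\top\nu_2\,\varepsilon].$$

Under $\mathcal P_1$, write $e_1=(A-\pi)+g$. By (5), (7), Lemma 4(b) and the Cauchy–Schwarz inequality,
$$\mathbb P_N[\omega g(r+\varepsilon)]=E[\omega gr]+O_p(\eta/\sqrt n)=u^\top E[q_1ZX^\top]\Delta_1+O_p(\eta^2),$$
$$\mathbb P_N[u^\top\nu_1g]=u^\top\mathbb P_N[\nu_1w_1X^\top]\Delta_1+O_p(\eta^2).$$

In both cases, Lemma 4(c) bounds the difference of the terms linear in $\Delta_a$ by $O_p(\eta\zeta)$. Since $\eta\zeta=\{k^4\ell^3(\ell+s/h)\}^{1/4}/m$, we obtain
$$c^\top(\widehat\psi-\psi)=\mathbb P_N\xi+O_p(R_n),\qquad
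\xi=\begin{cases}(A-\pi)\{\omega(r+\varepsilon)-u^\top\nu_1\},&a=1,\\ \{\omega e_1-(1-A)u^\top\nu_2\}\,\varepsilon,&a=2.\end{cases}\tag{13}$$

*The leading term.* Let $\mathcal F$ be generated by the seven blocks and the main-sample covariates. When $a=2$, include the main-sample treatments as well. Step 5 uses the main sample only through $(X_i,w_{a,i})$, so $\nu_a$ is $\mathcal F$-measurable. Given $\mathcal F$, the $\xi_i$ are therefore independent with mean zero.

Put $y_i=|\omega_i|(1+|r_i|)+|u^\top\nu_{a,i}|$. Then $E(\xi_i^4\mid\mathcal F)\lesssim y_i^4$. Lemma 4(b) and the sub-Gaussian bounds give $\mathbb P_Ny^2\lesssim1$ whp and $\max_iy_i=o_p(\sqrt n)$.

Let $v_n^2=\mathbb P_NE(\xi^2\mid\mathcal F)$. Because $E(\varepsilon\mid X,A)=0$, we have $E(\xi_i^2\mid\mathcal F)\gtrsim\omega_i^2$ when $a=1$. When $a=2$, we have $E(\xi_i^2\mid\mathcal F)\gtrsim A_i\omega_i^2$. Thus $1\lesssim v_n^2\lesssim1$ whp, and
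$$N^{-2}\sum_iE(\xi_i^4\mid\mathcal F)\lesssim N^{-1}\max_iy_i^2\;\mathbb P_Ny^2=o_p(1).$$
The conditional Lyapunov theorem and Chebyshev's inequality now give
$$\sqrt N\,\mathbb P_N\xi/v_n\to_dN(0,1),\qquad\mathbb P_N\xi^2-v_n^2=o_p(1).\tag{14}$$

*Proof of Theorem 1.* Selection is in Lemma 2, and the directional rate follows from (13) and (14). This rate holds along every sequence of directions, hence uniformly in $c$. Now draw $c$ independently of the data, with independent entries $\pm|S|^{-1/2}$ on $S$. For a fixed $v$ supported on $S$, the Paley–Zygmund inequality gives
$$P\{|c^\top v|\ge\|v\|/(2\sqrt s)\}\ge3/16 .$$
Taking $v=\widehat\psi-\psi$ and averaging over $c$ gives the Euclidean rate. ∎

*Proof of Theorem 2.* The stated $m$ satisfies (3) for large $n$. It also gives $N/n\to1$ and $\sqrt nR_n\to0$. By Theorem 1, $\|\widehat\psi-\psi\|=O_p(\sqrt{s/n})=o_p(\rho)$, which together with $\widehat S=S$ proves (O1).

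For (O2), it remains to compare $c^\top\widehat Vc$ with $v_n^2$. Whp,
$$c^\top\phi-\xi=\omega e_1AZ^\top\delta+\begin{cases}g\{\omega(r+\varepsilon)-u^\top\nu_1\},&a=1,\\X^\top\Delta_2\{\omega e_1-(1-A)u^\top\nu_2\},&a=2.\end{cases}$$
Since $\max_i|X_i^\top\Delta_a|=O_p(\eta\sqrt{\log n})$, we get
$$\mathbb P_N(c^\top\phi-\xi)^2=O_p(\|\delta\|^2+\eta^2\log n)=o_p(1).$$
Hence $c^\top\widehat Vc=v_n^2+o_p(1)$, and (13) and (14) give (O2). ∎

*Proof of Corollary 2.* Both corrections vanish whp by Lemma 4(a), and $|E(\omega gr)|\lesssim\eta^2$. So (13) holds with $a=1$, $\nu_1=0$ and remainder $O_p(\eta^2+\|\delta\|/\sqrt m)$. For the stated $m$, this remainder is $o_p(n^{-1/2})$. The oracle property follows as above.

The term $\mathbb P_N[(A-\pi)\omega r]$ has conditional mean zero and variance $\lesssim\eta^2/n$. Next, $\|G-G_*\|\lesssim\eta$, so Lemma 3 gives $\|u-G_*^{-1}c\|=o_p(1)$. Since $u$ is independent of the main sample, replacing it by $G_*^{-1}c$ costs $o_p(n^{-1/2})$. Adding the $7m=o(n)$ omitted observations has the same cost. ∎

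### Appendix C: Proofs of Theorem 3 and Corollary 1

We use a Gaussian mixture and a second moment bound, as in Butucea and Ingster (2013) and Cai and Guo (2017). Here the direction $c$ is also random, and an additional symmetrization step shows that no estimator can predict the side of a hyperplane on which it lies.

*The laws.* Replace $\kappa$ by $\kappa\wedge n^{3/4}$ and $k$ by $k\wedge\lfloor n^{3/4}\rfloor$. After this replacement $\kappa\le k\ell$, and $s+\kappa\le n$ for large $n$. For a small absolute constant $\gamma\in(0,1)$, put
$$d=\{\kappa(s+\kappa)\}^{1/2},\qquad\delta_1^2=\gamma\kappa/n,\qquad\delta_2^2=\gamma d/n .$$
Then $\delta_1\le\delta_2\le n^{-1/16}$.

Write $X=(1,U,W)$ with $U\in\mathbb R^{s-1}$. Let $\psi^\circ$ equal $\rho+1$ on the first $s$ coordinates and zero elsewhere, and write $Y=AX^\top\psi^\circ+Y^\circ$. Under $Q_0$, the variables $A,U,W,Y^\circ$ are independent, with $A$ a fair coin and the others standard normal.

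Take a unit vector $c\in\mathbb R^{s-1}$ and a unit $k$-sparse vector $z$. Let $Q_{c,z}$ keep the law of $(A,U,Y^\circ)$, and set
$$W\mid A,U,Y^\circ\sim N(\mu_cz,I),\qquad\mu_c=\delta_1Y^\circ-\delta_2Ac^\top U .$$
Gaussian conditioning gives
$$Y^\circ\mid X,A\sim N\left(\frac{\delta_1(z^\top W+\delta_2Ac^\top U)}{1+\delta_1^2},\ \frac1{1+\delta_1^2}\right).$$
Thus (2) holds with a $k$-sparse linear $f$. With $c$ placed in the $U$-coordinates, the blip parameter is
$$\psi=\psi^\circ+bc,\qquad b=\frac{\delta_1\delta_2}{1+\delta_1^2}\ge\frac\gamma2\,b_n(\kappa).$$
Conditions (C2) and (C4) hold, since $b\le1$.

Given $A$, the vector $(U,W)$ is centered Gaussian. Its two covariance matrices are within $o(1)$ of the identity in norm, and their difference has rank at most two. This gives the covariate part of (C1) with an absolute constant. It also gives (C3), by decomposing the variance conditionally on $A$.

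By Bayes' rule,
$${\rm logit}\,\pi=-\frac{\delta_2\,c^\top U\,(2z^\top W+\delta_2c^\top U)}{2(1+\delta_1^2)}.$$
This has sub-exponential norm $O(n^{-1/16})$, so $Q_{c,z}(\pi\notin[1/4,3/4])=o(1/n)$. Define $P_{c,z}$ by clipping $\pi$ to that interval while keeping the laws of $X$ and of $Y$ given $(X,A)$. Then $P_{c,z}\in\mathcal P_2$ for $L\ge L_0$. The $n$-fold products of $P_{c,z}$ and $Q_{c,z}$ differ by $o(1)$ in total variation, uniformly in $(c,z)$, so it suffices to work with $Q_{c,z}$.

*The prior.* Take $n$ disjoint groups of coordinates of $W$, each of the same size $p'\ge p/(2n)$. Choose a group uniformly, then a uniform $k$-subset $T$ of it, and put $z=1_T/\sqrt k$. Independently, draw $c$ uniformly from the unit sphere. The likelihood ratio of the sample with respect to $Q_0$ is
$$\Lambda_{c,z}=\prod_{i=1}^n\exp(\mu_{c,i}\,z^\top W_i-\mu_{c,i}^2/2).$$
Let $\Lambda_j$ be its prior average given that group $j$ is chosen.

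*Second moment.* Let $(c,z)$ and $(\bar c,\bar z)$ be independent draws within one group. Put $O=|T\cap\bar T|$ and $\vartheta=z^\top\bar z=O/k$. Integrating over $W$ gives
$$E_0\Lambda_{c,z}\Lambda_{\bar c,\bar z}=\{E_0\exp(\vartheta\mu_c\mu_{\bar c})\}^n .$$
The product $\mu_c\mu_{\bar c}$ has mean $\delta_1^2+\delta_2^2c^\top\bar c/2$ and sub-exponential norm $O(\delta_2^2)$. The last display is therefore at most
$$\exp\big(\gamma\vartheta\kappa+\tfrac12\gamma\vartheta d\,c^\top\bar c+C\gamma^2\vartheta^2d^2/n\big).$$
Here $d^2/n\le\kappa$. For $x\ge0$, the uniform law on the sphere satisfies
$$E\exp(x\,c^\top\bar c)\le\exp\big[\min\{x,\ x^2/(2s-2)\}\big].$$
Take $x=\gamma\vartheta d/2$. Use the first bound if $s\le\kappa$ and the second otherwise. In both cases the exponent is at most $\gamma\vartheta\kappa$.

Consequently $E_0\Lambda_j^2\le E\exp(C\gamma O\ell)$. Since $p\ge n^3$, we have $\ell\le\frac43\log p$ and
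$$P(O\ge i)\le(k^2/p')^i\le(2p^{-1/6})^i .$$
Choose $\gamma$ small enough that $e^{C\gamma\ell}\le p^{1/12}$. Then, for large $n$,
$$E_0\Lambda_j^2\le\sum_{i\ge0}(2p^{-1/12})^i\le2.\tag{15}$$

*The direction cannot be predicted.* Let $\widehat v$ be the $U$-part of $\widehat\psi-\psi^\circ$, and let $\bar Q$ be the joint law of the prior draw and the sample.

Generate the sample under $Q_0$. Independently for each group $j$, draw $c_j$ from the density ${\rm avg}_{z}\Lambda_{c,z}/\Lambda_j$ with respect to the uniform law, where the average is over $z$ in group $j$. Then
$$E_{\bar Q}\,{\rm sign}(c^\top\widehat v)=E_0\,\frac1n\sum_{j=1}^n\Lambda_j\,{\rm sign}(c_j^\top\widehat v)\le E_0\sup_v\frac1n\sum_{j=1}^n\Lambda_j\,{\rm sign}(c_j^\top v).$$

Condition on $\mathcal G=\sigma\{(A_i,U_i,Y_i^\circ):i\le n\}$. The pairs $(\Lambda_j,c_j)$ are then independent and identically distributed, because they involve disjoint columns of $W$. Also $E_0(\Lambda_{c,z}\mid\mathcal G)=1$. For each fixed $v$, symmetry of the uniform law therefore gives
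$$E_0\{\Lambda_j\,{\rm sign}(c_j^\top v)\mid\mathcal G\}=0 .$$

By Sauer's lemma for half-spaces, the vector $\{{\rm sign}(c_j^\top v)\}_{j\le n}$ takes at most $(n+1)^{2s}$ values as $v$ varies. Conditional symmetrization, the maximal inequality for finitely many Rademacher sums, and (15) yield
$$E_{\bar Q}\,{\rm sign}(c^\top\widehat v)\le\frac{C\sqrt{s\log n}}n\,E_0\Big(\sum_j\Lambda_j^2\Big)^{1/2}\le C\sqrt{\frac{2s\log n}n}\to0 .$$
Hence $\bar Q(c^\top\widehat v\le0)\ge1/2-o(1)$. On this event,
$$c^\top(\widehat\psi-\psi)=c^\top\widehat v-b\le-b .$$
Some pair $(c,z)$ attains at least the prior average of this probability. Passing to $P_{c,z}$ proves Theorem 3 with $\gamma_0=\gamma/2$. ∎

*Proof of Corollary 1.* We return to the original $k$ and $\kappa$. As $p\ge n^3$, we have $\ell\asymp\log p$, so sufficiency is Theorem 2 with $h=k$.

If (1) fails, then along a subsequence $\sqrt n\,\gamma_0b_n(\kappa\wedge n^{3/4})\ge x$ for some $x>0$. By Theorem 3, every estimator has laws and directions along that subsequence for which
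$$\liminf P_n\{\sqrt n\,c^\top(\widehat\psi-\psi)\le-x\}\ge1/2 .$$
Under (O2), the upper limit of the same probability is at most $\Phi(-x/\sqrt C)<1/2$, where $\Phi$ is the standard normal distribution function. Thus no estimator satisfies (O2) over $\mathcal P_1\cup\mathcal P_2$. ∎
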